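# A Short Proof of Strong Convergence to the Minimum-Norm Fixed Point of a Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

Yang, Liou, and Yao gave an implicit and an explicit method that converge strongly to the minimum-norm fixed point of a nonexpansive self-mapping of a closed convex set in a real Hilbert space, provided a fixed point exists. We derive both theorems from one inequality, without weak convergence and without first proving that the iterates are bounded or asymptotically regular. The regularization parameters of the explicit method need only tend to zero and have a divergent sum.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. The mapping $T:C\to C$ is nonexpansive, that is,

$$\|Tx-Ty\|\le\|x-y\|,\quad x,y\in C, \tag{1.1}$$

and its fixed point set $\mathrm{Fix}(T)$ is nonempty. We want to approximate the point $p$ with

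$$p\in \mathrm{Fix}(T),\quad \|p\|=\min\{\|x\|:x\in\mathrm{Fix}(T)\}. \tag{1.2}$$

Constrained least-squares problems lead to this task, as Section 4 recalls.

Two classical methods approximate the fixed point nearest to an anchor $u\in C$. Browder [1] solves $x_t=tu+(1-t)Tx_t$ and lets $t\to0^+$. Halpern [2] iterates $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ with suitable $\alpha_n$; see also Wittmann [3]. Problem (1.2) calls for the anchor $0$, which may lie outside $C$. Yang, Liou, and Yao [4] therefore fixed $\beta\in(0,1)$ and used the self-mappings of $C$ given by

$$S_tx=\beta Tx+(1-\beta)P_C[(1-t)x],\quad t\in(0,1). \tag{1.3}$$

They proved that the fixed point of $S_t$ tends to $p$ in norm as $t\to0^+$ [4, Theorem 3.1]. They also proved that the iterates $x_{n+1}=S_{\alpha_n}x_n$ tend to $p$ in norm [4, Theorem 3.2] when

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $\alpha_n/\alpha_{n-1}\to1$.

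Their two proofs are separate. Each shows that the iterates are bounded, then that they are asymptotically regular ($\|x_n-Tx_n\|\to0$), and then applies the demiclosedness principle to a weakly convergent subsequence. The second proof also uses a lemma of Xu [5] twice.

For related methods, this pattern has been improved in two directions. First, conditions such as (C2) are known to be unnecessary for averaged mappings (Suzuki [6]). The usual short route now proves boundedness and obtains asymptotic regularity only along selected indices, through a lemma on real sequences such as that of Maingé [7] or of Saejung and Yotkaew [8]. It then concludes by weak compactness and demiclosedness. See [9, 10] for general results of this kind and [11, Section 3.1] for a recent finite-dimensional version. Second, weak compactness can be avoided. Halpern [2] did this for the implicit method, and Kohlenbach [12] for the theorems of Browder and Wittmann; see also [13, 14]. For explicit methods, these arguments still pass through boundedness and asymptotic regularity.

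Our aim is to omit the preliminary study of the iterates altogether. We show that there is a function $e(t)$, tending to $0$ with $t$ and *independent of $x$*, such that

$$\|S_tx-p\|^2\le[1-(1-\beta)t]\,\|x-p\|^2+(1-\beta)t\,e(t)\quad\text{for every }x\in C, \tag{1.4}$$

even if $C$ is unbounded. Substituting the fixed point of $S_t$ gives the first theorem. Iterating gives the second, under (C1) alone. No subsequence is selected at any stage.

The contribution is the uniform estimate (1.4) and the proof it yields. In view of [6–10], we do not regard the removal of (C2) as new in itself. The familiar ingredients are credited where they occur.

## 2. Preliminaries

The projection $P_C$ is nonexpansive and fixes each point of $C$. Completeness of $H$ enters through Banach's contraction principle and Cantor's intersection theorem. The latter says that nested nonempty closed sets with diameters tending to zero have exactly one common point. The only other tool is the identity

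$$\|(1-s)a+sb\|^2=(1-s)\|a\|^2+s\|b\|^2-s(1-s)\|a-b\|^2, \tag{2.1}$$

valid for $a,b\in H$ and $s\in[0,1]$.

For $\delta\ge0$, put

$$d(\delta)=\inf\{\|x\|:x\in C,\ \|x-Tx\|\le\delta\}. \tag{2.2}$$

This function is nonincreasing, and $d(\delta)\le\|q\|$ for every $q\in\mathrm{Fix}(T)$.

The first lemma is the textbook proof of the nearest point theorem, applied to approximate fixed points. It rests on the classical fact that midpoints of approximate fixed points are approximate fixed points (see [15], and [12] for its use in avoiding weak compactness).

**Lemma 2.1.** *The mapping $T$ has exactly one fixed point $p$ of minimum norm, and $d(\delta)\to\|p\|$ as $\delta\to0^+$.*

*Proof.* Let $r=\lim_{\delta\to0^+}d(\delta)=\sup_{\delta>0}d(\delta)$. The sets

$$K_\delta=\{x\in C:\|x-Tx\|\le\delta,\ \|x\|\le r+\delta\},\quad\delta>0, \tag{2.3}$$

are nonempty, closed, and nested. Take $x,y\in K_\delta$, and put $m=(x+y)/2$ and $h=\|x-y\|/2\le r+\delta$. By (1.1), both $x-Tm$ and $y-Tm$ have norm at most $h+\delta$. Applying (2.1) to these two vectors with $s=1/2$ gives

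$$\|m-Tm\|^2\le(h+\delta)^2-h^2\le2r\delta+3\delta^2. \tag{2.4}$$

Applying it to $x$ and $y$, and using (2.4), gives

$$h^2\le(r+\delta)^2-\|m\|^2\le(r+\delta)^2-d\Big(\sqrt{2r\delta+3\delta^2}\Big)^2. \tag{2.5}$$

The right side tends to $0$ with $\delta$, so $\operatorname{diam}K_\delta\to0$. Hence $\bigcap_{\delta>0}K_\delta=\{x\in\mathrm{Fix}(T):\|x\|\le r\}$ consists of one point $p$. Since every fixed point has norm at least $r$, both assertions follow. □

The second lemma is (1.4). Keeping the negative term of (2.1) is standard (see, for example, [10, Lemma 5.4]). We keep it in two places. The resulting error can then be positive only at approximate fixed points, and there Lemma 2.1 makes it small.

**Lemma 2.2.** *Fix $\beta\in(0,1)$ and write $\lambda=1-\beta$. There is a function $e:(0,1)\to[0,\infty)$, with $e(t)\to0$ as $t\to0^+$, such that*

$$\|S_tx-p\|^2\le(1-\lambda t)\|x-p\|^2+\lambda t\,e(t),\quad x\in C,\ t\in(0,1). \tag{2.6}$$

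*Proof.* Let $r=\|p\|$ and $y=P_C[(1-t)x]$. Since $P_C$ is nonexpansive and fixes $x$ and $p$, we have $\|x-y\|\le t\|x\|$ and, by (2.1),

$$\|y-p\|^2\le\|(1-t)(x-p)+t(-p)\|^2=(1-t)\|x-p\|^2+tr^2-t(1-t)\|x\|^2. \tag{2.7}$$

Using (2.1) again, together with $\|Tx-p\|\le\|x-p\|$, we obtain

$$\begin{aligned}
\|S_tx-p\|^2&=\beta\|Tx-p\|^2+\lambda\|y-p\|^2-\beta\lambda\|Tx-y\|^2\\
&\le(1-\lambda t)\|x-p\|^2+\lambda tE,
\end{aligned} \tag{2.8}$$

where

$$E=r^2-(1-t)\|x\|^2-\frac{\beta}{t}\|Tx-y\|^2. \tag{2.9}$$

If $E>0$, then each of the two subtracted terms is less than $r^2$, so

$$\|x-Tx\|\le t\|x\|+\|Tx-y\|\le\frac{rt}{\sqrt{1-t}}+r\sqrt{\frac t\beta}=:\delta_t. \tag{2.10}$$

Thus $\|x\|\ge d(\delta_t)$, and

$$E\le r^2-(1-t)\,d(\delta_t)^2=:e(t). \tag{2.11}$$

Since $d(\delta_t)\le r$, we have $e(t)\ge0$, so (2.11) also holds when $E\le0$. Finally, $\delta_t\to0$ as $t\to0^+$, so $e(t)\to0$ by Lemma 2.1. □

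## 3. Main Results

We begin with the implicit method, which is the subject of [4, Theorem 3.1].

**Theorem 3.1.** *Suppose that $C$ is a nonempty closed convex set in a real Hilbert space, that $T:C\to C$ is nonexpansive and has a fixed point, and that $\beta\in(0,1)$. For every $t\in(0,1)$, exactly one point $x_t\in C$ satisfies*

$$x_t=\beta Tx_t+(1-\beta)P_C[(1-t)x_t]. \tag{3.1}$$

*As $t\to0^+$, these points tend in norm to the minimum-norm fixed point $p$ of $T$.*

*Proof.* The mapping $S_t:C\to C$ is Lipschitz with constant $\beta+\lambda(1-t)=1-\lambda t<1$, so it has a unique fixed point $x_t$. Taking $x=x_t$ in (2.6) gives $\|x_t-p\|^2\le e(t)\to0$. □

The result for the explicit method contains [4, Theorem 3.2], since (C2) is not assumed.

**Theorem 3.2.** *Let $C$, $T$, and $\beta$ be as in Theorem 3.1, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. For every starting point $x_0\in C$, the iterates*

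$$x_{n+1}=\beta Tx_n+(1-\beta)P_C[(1-\alpha_n)x_n],\quad n\ge0, \tag{3.2}$$

*tend in norm to the minimum-norm fixed point $p$ of $T$.*

*Proof.* Given $\varepsilon>0$, choose $N$ such that $e(\alpha_n)\le\varepsilon$ for all $n\ge N$. By (2.6),

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\lambda\alpha_n)\big(\|x_n-p\|^2-\varepsilon\big),\quad n\ge N. \tag{3.3}$$

The factors $1-\lambda\alpha_n$ are positive, and $\prod_{n\ge N}(1-\lambda\alpha_n)=0$ because $\sum_n\alpha_n=\infty$. Iterating (3.3) therefore gives $\limsup_n\|x_n-p\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to p$. □

The last step is the standard product argument that also underlies Xu's lemma [5].

**Remark 3.3.** Examples of the kind used by Halpern [2] show that both parts of (C1) are necessary if Theorem 3.2 is to hold for all $C$, $T$, and $x_0$. Take $C=\mathbb R$. For $T=I$ and $x_0=1$, we have $x_n=\prod_{k<n}(1-\lambda\alpha_k)$, which tends to $p=0$ only if $\sum_n\alpha_n=\infty$. For $T\equiv1$, we have $x_{n+1}=\beta+\lambda(1-\alpha_n)x_n$, which tends to $p=1$ only if $\alpha_n\to0$.

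## 4. Applications

Both applications below come from [4, Section 4]. We record them without (C2), and for an objective function defined on all of $H$. In this section $\beta\in(0,1)$, $x_0\in C$, and $\{\alpha_n\}\subset(0,1)$ satisfies (C1).

**Theorem 4.1.** *Let $\varphi:H\to\mathbb R$ be convex and Fréchet differentiable, with an $L$-Lipschitz gradient for some $L>0$. Suppose that $\varphi$ attains its minimum over $C$, and let $0<\gamma<2/L$. With $T=P_C(I-\gamma\nabla\varphi)$, both the net (3.1) and the sequence (3.2) tend in norm to the minimizer of $\varphi$ over $C$ that has least norm.*

*Proof.* For $x,y\in H$, put $g=\nabla\varphi(x)-\nabla\varphi(y)$. The Baillon–Haddad theorem [16] states that $\langle g,x-y\rangle\ge\|g\|^2/L$ for every convex function on $H$ with an $L$-Lipschitz gradient. Hence

$$\|Tx-Ty\|^2\le\|x-y-\gamma g\|^2\le\|x-y\|^2-\gamma\Big(\frac2L-\gamma\Big)\|g\|^2, \tag{4.1}$$

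and $T$ is nonexpansive. By the variational characterization of $P_C$, a point $z\in C$ is fixed by $T$ exactly when $\langle\nabla\varphi(z),x-z\rangle\ge0$ for all $x\in C$. This holds exactly when $z$ minimizes $\varphi$ over $C$. Theorems 3.1 and 3.2 now apply. □

**Theorem 4.2.** *Let $A$ be a nonzero bounded linear operator from $H$ to a real Hilbert space $H_1$, and let $b\in H_1$. Suppose that $\|Ax-b\|$ attains its minimum over $C$, and let $0<\gamma<2/\|A\|^2$. With*

$$Tx=P_C[x-\gamma A^*(Ax-b)], \tag{4.2}$$

*both (3.1) and (3.2) tend in norm to the minimizer of least norm, that is, to the value $A_C^\dagger(b)$ of the constrained pseudoinverse.*

*Proof.* Apply Theorem 4.1 to $\varphi(x)=\frac12\|Ax-b\|^2$, whose gradient $A^*(Ax-b)$ is $\|A\|^2$-Lipschitz. □

## References

[1] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive non-linear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

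[2] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[3] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[4] X. Yang, Y.-C. Liou, and Y. Yao, "Finding minimum norm fixed point of nonexpansive mappings and applications," *Mathematical Problems in Engineering*, vol. 2011, Article ID 106450, 13 pages, 2011.

[5] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, no. 1, pp. 240–256, 2002.

[6] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, no. 1, pp. 99–106, 2007.

[7] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

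[8] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis: Theory, Methods & Applications*, vol. 75, pp. 742–750, 2012.

[9] K. Aoyama, Y. Kimura, and F. Kohsaka, "Strong convergence theorems for strongly relatively nonexpansive sequences and applications," *Journal of Nonlinear Analysis and Optimization*, vol. 3, pp. 67–77, 2012.

[10] K. Aoyama, "Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space," arXiv:1709.08901, 2017.

[11] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[12] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[13] F. Ferreira, L. Leuştean, and P. Pinto, "On the removal of weak compactness arguments in proof mining," arXiv:1810.01508, 2018.

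[14] B. Dinis and P. Pinto, "On the convergence of algorithms with Tikhonov regularization terms," arXiv:2005.07149, 2020.

[15] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, UK, 1990.

[16] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel Journal of Mathematics*, vol. 26, pp. 137–150, 1977.
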